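# Leave-One-Out Lotteries for Correlated Valuations: A Short Proof of the Sample Complexity of ε-Robust Mechanisms

Claude

*Autonomous unpublished manuscript*

When a bidder's valuation is correlated with an external signal, a seller who knows the distribution can often collect the whole surplus. Albert, Conitzer, Lopomo, and Stone showed that, if beliefs are separated, polynomially many samples let an optimal ε-robust mechanism collect almost all of it. We give a short, self-contained proof. The original argument starts from a surplus extracting mechanism and repairs its incentives in rounds. We instead give each type one explicit lottery, determined by the beliefs and values of the other types, and verify robust incentive compatibility with a single convex combination. The proof recovers the original sample bound and also yields a smaller one. Two conventions in the original statement need correction, and we show by example that the statement fails without them.

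*Key words:* mechanism design; correlated valuations; robust optimization; sample complexity

## 1. Introduction

A seller in a thin market cannot count on competition to raise her price. She may, however, observe a signal that is correlated with the bidder's valuation. By making his payment a lottery over that signal, she can often leave him no rent (Cremer and McLean 1985, 1988). Such lotteries are tuned to the bidder's beliefs, so a small estimation error can lead him to misreport or walk away.

Albert, Conitzer, Lopomo, and Stone (2022), henceforth ACLS, have the seller maximize empirical revenue subject to incentive constraints that hold on a small set around each estimated belief. Their main result, Theorem 8, says that this procedure loses at most $k$ in expected revenue once the number of samples is polynomially large.

The difficulty is to show that some mechanism satisfies all of the robust constraints and still earns nearly full surplus. ACLS construct a surplus extracting mechanism, bound its payments, lower them, and then remove profitable misreports one type at a time (their Theorems 3 and 6 and Lemmas 6 and 7). Each repair can create new misreports, which must be tracked. Three estimation lemmas then complete the argument.

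Our proof needs no repairs. If a type's belief lies outside the convex hull of the other beliefs, a separating hyperplane supplies his lottery. If it lies inside, we delete the type and consider the concave envelope of the remaining valuations. The key observation is that *separation makes this envelope affine on an entire ball around the deleted belief*. That affine piece, raised almost to the type's own valuation, is his lottery. The payment bounds follow from the same construction, and the theorem follows by comparing this menu with the empirical optimum.

### 1.1. Related Work

The model, the theorem, and the plan of comparing the empirical optimum with a robust mechanism that has bounded payments are due to ACLS. So is the idea of writing off the revenue from rarely sampled types. Theirs is the only earlier proof we know, and we use none of its lemmas. Statement numbers and comments on wording refer to the manuscript version of ACLS whose Section 3 characterizes full surplus extraction. We have not compared them with the journal version. The concavity condition for full extraction comes from Albert et al. (2016).

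The separating hyperplane lottery goes back to Cremer and McLean (1988), and Lopomo et al. (2018) use it when each type has a set of beliefs. It requires convex independence, so it does not reach beliefs inside the hull of the others. Our treatment of those beliefs echoes two familiar devices: pricing a participant by what happens in his absence (Vickrey 1961, Clarke 1971), and conceding a fixed fraction of a margin to absorb modeling error (Madarász and Prat 2017).

Fu et al. (2014) use samples to extract full surplus over a finite family of distributions. Yang and Bei (2021) give upper and lower sample bounds for learning nearly optimal auctions in the Cremer–McLean setting. The statistical estimates that we use are standard.

### 1.2. Outline of Paper

Section 2 sets up the model. Section 3 constructs the lotteries, and Section 4 proves the sample bound. Section 5 concludes. The Appendix, which the proof does not use, justifies our two corrections and gives a short proof of the impossibility theorem of ACLS.

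## 2. Preliminaries

A seller offers one item to one bidder. The bidder's type $\theta\in\Theta$ and an external signal $\omega\in\Omega$ have joint distribution $\pi$, where $n=|\Theta|\ge2$ and $m=|\Omega|\ge2$. Type $\theta$ has valuation $v_\theta>0$ and belief $q_\theta=\pi(\cdot|\theta)$. Put $V=\max_\theta v_\theta$ and $R=\sum_\theta\pi(\theta)v_\theta$. No individually rational mechanism earns more than $R$, so it suffices to compete with $R$.

Fix any $\ell^p$ norm, $1\le p\le\infty$, and let $D=2^{1/p}\le2$ be the diameter of the probability simplex. All geometry takes place in the hyperplane $H=\{z\in\mathbb R^m:\sum_\omega z(\omega)=1\}$, and $B(q,r)$ is the closed ball in $H$. A *lottery* $f\in\mathbb R^m$ lists a payment for each signal. We identify it with the affine function $f(z)=f\cdot z$ on $H$, and every affine function on $H$ has this form. Its *slope* is its Lipschitz constant on $H$.

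**Definition 1 (FSE Condition).** The distribution $\pi$ satisfies the *full surplus extraction (FSE) condition* if some concave function $G$ has $G(q_\theta)=v_\theta$ for all $\theta$.

**Definition 2 ($\gamma$-Separation).** For $\gamma>0$, the distribution $\pi$ is *$\gamma$-separated* if each $q_\theta$ is at distance at least $\gamma$ from the convex hull of the beliefs of any $m-1$ or fewer other types.

ACLS write this condition with $\max\{n-1,m-1\}$ other types. For $m\le n$ that is a stronger hypothesis than ours. For $m>n$ it is vacuous, so the minimum, which gives Definition 2, is evidently intended.

Set $K=DV/\gamma$. Since $\gamma\le D$, we have $K\ge V$.

The seller draws $N$ independent samples from $\pi$. Let $\hat\pi$ be their empirical distribution, $N_\theta$ the number of samples of type $\theta$, and $\hat q_\theta=\hat\pi(\cdot|\theta)$, chosen arbitrarily if $N_\theta=0$. From the sample she computes a *consistent set* $\mathcal P_\theta$ of beliefs for each type. A mechanism assigns to each report $\theta$ allocation probabilities $p_\theta\in[0,1]^m$ and a lottery $x_\theta$. We write $p_\theta(q)=p_\theta\cdot q$ and $\pi\cdot x=\sum_{\theta,\omega}\pi(\theta,\omega)x_\theta(\omega)$.

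**Definition 3 (Optimal ε-Robust Mechanism).** Given the sets $\mathcal P_\theta$, an *optimal ε-robust mechanism* maximizes $\hat\pi\cdot x$ subject to

$$v_\theta p_\theta(q)-x_\theta(q)\ \ge\ \max\{0,\ v_\theta p_t(q)-x_t(q)\}\qquad\forall\,\theta,t\in\Theta,\ q\in\mathcal P_\theta,\tag{1}$$

$$-K\le x_\theta(\omega)\le 2K\qquad\forall\,\theta\in\Theta,\ \omega\in\Omega.\tag{2}$$

Here ε is the probability with which the consistent sets may miss the truth, as specified in Theorem 1. The feasible set is compact and contains the zero mechanism, so an optimum exists.

Constraint (2) is constraint (13) of ACLS multiplied by $D$. This is our first correction. It changes nothing when $D=1$, and when $D>1$ no smaller factor works (Example 1).

The bidder best responds using his true belief and may abstain. He participates truthfully whenever that is a best response. We write $\mathrm{Rev}$ for the resulting expected payment under $\pi$. Under (2), it is always true that

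$$R-\mathrm{Rev}\le V+K\le 2K.\tag{3}$$

Besides linear programming duality, we use three textbook facts.

- *Carathéodory's theorem.* A point in the convex hull of a subset of $H$ is a convex combination of at most $m$ affinely independent points of that subset.
- *Separation.* If a compact convex set $C\subset H$ is at distance at least $\gamma$ from $q\in H$, then some affine $u$ of slope at most $1$ has $u(q)=0$ and $u\ge\gamma$ on $C$.
- *Hoeffding's (1963) inequality.* The frequency of an event in $j$ independent trials exceeds its probability by more than $a>0$ with probability at most $e^{-2ja^2}$.

## 3. Robust Extraction of Nearly Full Surplus

The following lemma gives each type a lottery that is affordable, nearly exhausts his valuation, and is the cheapest on the menu throughout a ball around his belief.

**Lemma 1.** *Let $\pi$ be $\gamma$-separated and satisfy the FSE condition, and let $\eta>0$. There are lotteries $x_\theta$ satisfying (2) such that, for all $\theta,t\in\Theta$ and $q\in B(q_\theta,\eta\gamma)$,*

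$$v_\theta-7\eta V\ \le\ x_\theta(q)\ \le\ \min\{v_\theta,\ x_t(q)\}.\tag{4}$$

*Proof.* If $\eta\ge1/7$, take every lottery to be zero. Otherwise, put $w_\theta=(1-4\eta)v_\theta$. For each $\theta$ we construct a lottery $x_\theta$ of slope at most $V/\gamma$ and a discount $c_\theta\in[0,2\eta V]$ such that

$$x_\theta(q_\theta)=w_\theta-c_\theta,\qquad x_\theta(q_t)\ge w_t+c_\theta\quad\forall\,t\ne\theta.\tag{5}$$

Let $C$ be the convex hull of $\{q_t:t\neq\theta\}$.

*Exterior types: $q_\theta\notin C$.* A point of $C$ nearest to $q_\theta$ is not in the interior of $C$ in $H$. Its Carathéodory representation therefore has at most $m-1$ positive weights, so its distance from $q_\theta$ is at least $\gamma$. Take the separating function $u$, and set

$$c_\theta=2\eta V,\qquad x_\theta=w_\theta-c_\theta+(V/\gamma)\,u.$$

Then (5) holds, because $x_\theta(q_t)\ge V-2\eta V\ge w_t+2\eta V$ for $t\ne\theta$.

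*Interior types: $q_\theta\in C$.* Consider the linear program

$$\max\Big\{\sum_{t\ne\theta}\lambda_tw_t\ :\ \sum_{t\ne\theta}\lambda_tq_t=q_\theta,\ \lambda\ge0\Big\},$$

whose constraints force $\sum_t\lambda_t=1$. A basic optimal solution is supported on a set $S$ of at most $m$ types with linearly independent beliefs, and Definition 2 forces $|S|=m$. These beliefs span a full-dimensional simplex $T\subset H$ containing $q_\theta$. By Definition 2, each facet of $T$ is at distance at least $\gamma$ from $q_\theta$. Hence $B(q_\theta,\gamma)\subseteq T$.

An optimal dual solution is a lottery $\ell$ with $\ell(q_t)\ge w_t$ for all $t\ne\theta$, with equality on $S$. Thus $\ell\ge0$ on $T$, and the FSE condition gives $\ell(q_\theta)=\sum_t\lambda_tw_t\le w_\theta$. Being nonnegative on $B(q_\theta,\gamma)$, the function $\ell$ has slope at most $w_\theta/\gamma$. Set

$$s=w_\theta-\ell(q_\theta)\in[0,V],\qquad c_\theta=\eta s,\qquad x_\theta=\ell+(1-\eta)s.$$

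Then (5) holds, because $1-\eta\ge\eta$.

*Verification.* By (5), each $x_\theta$ is at most $V$ at one belief and nonnegative at another. It varies by at most $K$ over the probability simplex, so (2) holds.

Now let $q\in B(q_\theta,\eta\gamma)$ and $t\ne\theta$. Moving from $q_\theta$ to $q$ changes each lottery by at most $\eta V$. Hence $x_\theta(q)\ge w_\theta-3\eta V\ge v_\theta-7\eta V$.

If $\theta$ is exterior, then $x_\theta(q)\le w_\theta-\eta V\le\min\{v_\theta,x_t(q)\}$ by (5).

If $\theta$ is interior, its slope bound gives $x_\theta(q)\le(1+\eta)w_\theta\le v_\theta$. Write $q=(1-\eta)q_\theta+\eta z$ with $z\in B(q_\theta,\gamma)\subseteq T$. By (5), $x_t\ge\ell-c_t$ at every vertex of $T$, and hence at $z$. Therefore

$$x_t(q)\ \ge\ (1-\eta)(w_\theta+c_t)+\eta\big(\ell(z)-c_t\big)\ \ge\ (1-\eta)w_\theta+\eta\,\ell(z)\ =\ x_\theta(q).\qquad\square$$

## 4. Sample Complexity

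Fix a target loss $k>0$ and, as in ACLS, put

$$\epsilon=\frac{k\gamma}{24V}.$$

If $\epsilon\ge1/6$, then $k\ge2K$, and by (3) every feasible mechanism earns at least $R-k$. We therefore assume $\epsilon<1/6$.

**Theorem 1.** *Let $\pi$ be $\gamma$-separated and satisfy the FSE condition. Let*

$$0<\delta\le\frac\epsilon4,\qquad M\ge\frac{2m\ln(n/\epsilon)}{\delta^2},\qquad N\ge\frac{10\,nM}{\epsilon}.$$

*Let the sets $\mathcal P_\theta\subseteq B(\hat q_\theta,\delta)$ be chosen by any rule that satisfies one of the following conditions.*

*(a) With probability at least $1-\epsilon$, $q_\theta\in\mathcal P_\theta$ for all $\theta$.*

*(b) For each $\theta$, $\Pr[N_\theta\ge M\text{ and }q_\theta\notin\mathcal P_\theta]\le\epsilon$, and $\mathcal P_\theta$ is a single point whenever $N_\theta<M$.*

*Then any choice of optimal ε-robust mechanism has $\mathbb E[\mathrm{Rev}]\ge R-k$. Moreover, (b) holds if $\mathcal P_\theta$ consists of all beliefs in $B(\hat q_\theta,\delta)$ when $N_\theta\ge M$, and equals $\{\hat q_\theta\}$ otherwise.*

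Condition (a) is ε-consistency as ACLS define it. It can be unattainable when some types are very rare, and their proof accordingly waives consistency for rarely sampled types. Condition (b) does the same, but requires the sets of those types to be single points. This is our second correction. Single points are permitted by the inclusions in their Theorem 8, whereas keeping whole balls for rare types makes the conclusion false (Example 2).

*Proof.* Let $U=\{\theta:q_\theta\notin\mathcal P_\theta\}$ and $\tau=\frac12\|\pi-\hat\pi\|_1$. If $\theta\notin U$, then $\mathcal P_\theta\subseteq B(q_\theta,2\delta)$ by the triangle inequality. Call the sample *good* if every $\mathcal P_\theta$ is either contained in $B(q_\theta,2\delta)$ or a single point.

*Revenue on a good sample.* Apply Lemma 1 with $\eta=2\delta/\gamma$, so that $7\eta V\le k/6$. Form the menu that offers the item with certainty for any one of the lotteries $x_t$, together with the option of no item and no payment. If $\mathcal P_\theta\subseteq B(q_\theta,2\delta)$, assign to $\theta$ the item and $x_\theta$. Otherwise, assign to $\theta$ his best option under the single belief in $\mathcal P_\theta$. By (4), this mechanism is feasible. Its payments $x^\circ$ satisfy

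$$\pi\cdot x^\circ\ge R-k/6-2K\pi(U),$$

since a type outside $U$ contributes at least $v_\theta-k/6$, and every type contributes at least $-K\ge v_\theta-2K$.

Let $x^*$ be the payments of an optimal ε-robust mechanism. Payments lie in an interval of length $3K$, so replacing $\pi$ by $\hat\pi$ changes their mean by at most $3K\tau$. Since $\hat\pi\cdot x^*\ge\hat\pi\cdot x^\circ$, we get $\pi\cdot x^*\ge\pi\cdot x^\circ-6K\tau$. Types outside $U$ participate truthfully by (1), so $\mathrm{Rev}\ge\pi\cdot x^*-3K\pi(U)$. Altogether,

$$R-\mathrm{Rev}\ \le\ k/6+K\big(6\tau+5\pi(U)\big).\tag{6}$$

*Averaging over the sample.* Each $\hat\pi(\theta,\omega)$ has mean $\pi(\theta,\omega)$ and variance at most $\pi(\theta,\omega)/N$. Also $N\ge320\,nm\ln(n/\epsilon)/\epsilon^3\ge2500\,nm/\epsilon^2$. By Cauchy–Schwarz,

$$\mathbb E\tau\le\tfrac12\sqrt{nm/N}\le\epsilon/100.$$

Under (a), with probability at least $1-\epsilon$ the set $U$ is empty, and then the sample is good.

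Under (b), condition on the types in the sample, and suppose $N_\theta\ge M$. If $\|\hat q_\theta-q_\theta\|>\delta$, then $\hat q_\theta(A)-q_\theta(A)>\delta/2$ for some $A\subseteq\Omega$. By Hoeffding's inequality, this has probability at most

$$2^me^{-M\delta^2/2}\le(2\epsilon/n)^m\le\epsilon/n.$$

This proves the last sentence of the theorem. A union bound over $\theta$ also shows that the sample is good with probability at least $1-\epsilon$. The types with $N_\theta<M$ have empirical mass at most $nM/N\le\epsilon/10$, and hence true mass at most $\epsilon/10+\tau$. Thus $\mathbb E\,\pi(U)\le\epsilon+\epsilon/10+\epsilon/100$.

In either case, apply (6) on the event of probability at least $1-\epsilon$ just identified, and apply (3) on its complement. Since $K\epsilon=Dk/24\le k/12$,

$$\mathbb E[R-\mathrm{Rev}]\ \le\ k/6+K\epsilon\,(0.06+5.55+2)\ <\ k.\qquad\square$$

**Corollary 1 (Theorem 8 of ACLS).** *The conclusion of Theorem 1 holds for consistent sets of radius $\delta=\frac{k\gamma}{48V|\Omega|}$, with $M=2m\ln(n/\epsilon)/\delta^2$, whenever*

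$$N\ \ge\ 50\,|\Omega|^3|\Theta|\,\ln^2\!\Big(\frac{24|\Theta|V}{k\gamma}\Big)\Big(\frac{48V}{k\gamma}\Big)^3.$$

*Proof.* Here $\delta=\epsilon/(2m)\le\epsilon/4$. The displayed bound equals $50\,n\ln^2(n/\epsilon)/\delta^3$, which exceeds $10\,nM/\epsilon=10\,n\ln(n/\epsilon)/\delta^3$. $\square$

ACLS also confine the joint distribution to a ball around $\hat\pi$. Only the conditional sets enter the program, so we do not need that hypothesis. Taking $\delta=\epsilon/4$ in Theorem 1 shows that

$$O\!\left(|\Theta||\Omega|\Big(\frac{V}{k\gamma}\Big)^3\ln\frac{24|\Theta|V}{k\gamma}\right)$$

samples suffice, which saves a factor of $|\Omega|^2$ and a logarithm.

## 5. Conclusion

Separation leaves each belief only two possible positions. It is either far from the hull of the other beliefs or deep inside a simplex that they span. Each position supplies a lottery directly, and the discounts in (5) make these lotteries compatible with one another. The cost is at most $7V/\gamma$ per unit of error in beliefs, whatever the numbers of types and signals. The polynomial sample bound then follows from one comparison of empirical revenues.

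## Appendix. Additional Proofs

### The Two Corrections

**Example 1 (The Payment Bound).** Fix $0<b<1$. Take two equally likely types with $0<v_1<1-b$ and $v_2=V=1$. Their beliefs are $q_1=(2a,1-2a)$ and $q_2=(a,1-a)$. The FSE condition holds, and $\gamma=Da$. Suppose that payments must be at least $-bK=-b/a$. For $D>1$, the original constraint is the case $b=1/D$.

In any mechanism, let $(p,x)$ be the option that type 1 selects, and put $P=p(q_1)$. Then $x(q_1)\le v_1P$. Since $q_1=(1-\mu)q_2+\mu(1,0)$ with $\mu=a/(1-a)$, the floor on payments gives $x(q_2)\le v_1P+b+O(a)$. Type 2 may select the same option or abstain, so

$$2(R-\mathrm{Rev})\ \ge\ v_1(1-P)+\max\{0,(1-v_1)P-b\}-O(a).$$

Apart from the error term, the right side is continuous and positive for $P\in[0,1]$. Hence, for small $a$ and $k$, no mechanism earns $R-k$.

**Example 2 (Rare Types).** Use the Euclidean norm and signals $0,1,\dots,d$. Let $b(y)$ be the belief with mass $y$ on signal 1 and $1-y$ on signal 0. The types are as follows.

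- A low type has valuation 1 and belief $b(a)$.
- A high type has valuation 2 and belief $b(2a)$.
- For each pair $\{i,j\}\subseteq\{2,\dots,d\}$, a rare type has valuation 2. His belief has mass $a$ on each of the signals $1,i,j$, and the rest on signal 0.

In coordinates $1,\dots,d$, these beliefs are distinct vertices of a cube of side $a$. Thus the FSE condition holds, and we may take $\gamma=a/\sqrt d$. Let $k=1/10$, take $\delta$ and $N$ as in Corollary 1, and give *every* type all beliefs in $B(\hat q_\theta,\delta)$.

Cover $[a,3a]$ by a grid of $O(d^{3/2})$ points with spacing at most $\delta/4$. Distribute the rare types evenly over the grid, so that each point receives at least a constant times $\sqrt d$ of them. A rare type assigned to $y$ has probability $1/(Ny)$. The low and high types share the remaining probability equally.

Let $a\to0$ with $d$ fixed. The total mass of the rare types tends to zero. For a rare type assigned to $y$, we have $yN_\theta\to1$ in probability. Given such a count, the probability that he is seen exactly once with signal 1, and otherwise only with signal 0, is $(a/y)e^{-3a/y}+o(1)>1/25$. Call this event a success. On a success, $\hat q_\theta=b(1/N_\theta)$, so $\mathcal P_\theta$ contains $b(y')$ whenever $|y'-y|\le\delta/2$. Successes are independent given the counts. So, for large $d$ and then small $a$, every grid point has a success with probability at least $1/2$ overall.

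On that event, let $W(y)\ge0$ be the best utility available to a bidder with valuation 2 and belief $b(y)$. By (1), $W$ is affine on each of a family of overlapping intervals that cover $[a,3a]$. It is therefore affine on $[a,3a]$. If the low type receives the item with probability $P$, he pays at most $P$, so $W(a)\ge P$. Then

$$W(2a)=\tfrac12\big(W(a)+W(3a)\big)\ge P/2,$$

and the high type pays at most $2-P/2$. Hence $R-\mathrm{Rev}\ge(\tfrac12-o(1))(1-P+P/2)\ge\tfrac14-o(1)$. Since $\mathrm{Rev}\le R$ on every sample, the expected loss is at least $\tfrac18-o(1)>k$.

### Converging Sequences

For completeness we also prove Theorem 5 of ACLS, which first appeared in Albert et al. (2017). The idea of bounding payments is theirs. We replace their gradient estimates and parametric linear programming by a change of basis and compactness. We do not treat their extension to mechanisms that use samples.

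**Theorem 2.** *Let distributions $\pi_i$, with beliefs $q_{i,\theta}$, converge to $\pi^*$, with $q_{i,\theta}\to q^*_\theta$ for every $\theta$. Suppose that each $q^*_\theta$ is a convex combination, with positive weights, of $m$ affinely independent beliefs from $\{q_{i,t}\}_{i,t}$. Let a mechanism assign $(p_{i,\theta},x_{i,\theta})$ to each report $(i,\theta)$, and suppose that truthful participation is optimal for every $(i,\theta)$. Then $\limsup_i\pi_i\cdot x_i$ is at most the optimal revenue of a Bayesian incentive compatible, interim individually rational mechanism for $\pi^*$.*

*Proof.* Fix $\theta$. Let $b_1,\dots,b_m$ be the beliefs that represent $q^*_\theta$, and let $u_j$ be the truthful utility of a bidder who holds $b_j$. That bidder could report $(i,\theta)$, so $x_{i,\theta}(b_j)\ge-u_j$ for all $i$.

The $b_j$ form a basis of $\mathbb R^m$, and the coordinates $\alpha_{ij}$ of $q_{i,\theta}$ in this basis have positive limits. Individual rationality gives $\sum_j\alpha_{ij}x_{i,\theta}(b_j)\le V$. So each $x_{i,\theta}(b_j)$ is also bounded above, and the lotteries $x_{i,\theta}$ are bounded.

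Choose a subsequence along which revenue tends to its limit superior and $(p_i,x_i)$ converges. The limit is incentive compatible and individually rational for $\pi^*$, and its revenue is that limit superior. $\square$
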